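\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\C}{\mathbb{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bF}{\mathbf{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Singular value bounds for rational approximation and for low-rank approximation of finite Hankel matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank of a Loewner or Hankel matrix reveals whether the underlying data come from a rational function or an exponential sum of low degree. We show that a small singular value $\sigma_{k+1}$ implies the corresponding approximation property, without any increase of the degree $k$. For scalar data at arbitrary weighted nodes on the unit circle, the best rational approximation error of degree $k$ in the weighted $\ell^1$ norm is at most $200\,\sigma_{k+1}$. Here, $\sigma_{k+1}$ belongs to the weighted Loewner matrix that uses all nodes for both rows and columns. For nodes in the unit disc the factor becomes $8\sqrt{2k+2}$, and this order of growth is optimal. We then prove that every $n\times n$ Hankel matrix has a complex Hankel approximation of rank at most $k$ with error $O(\sqrt{k+1}\,\sigma_{k+1})$ in every entry and $O(n\,\sigma_{k+1})$ in the spectral norm. A factor of order $n$ is necessary for $k=n-2$. Hence the loss in the Adamyan--Arov--Krein theorem for $n\times n$ matrices, in the worst case over $k$, is exactly of order $n$. The proofs yield randomized algorithms that take polynomial time in exact arithmetic.
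\end{abstract}

\section{Introduction}

Given values $f_1,\ldots,f_n\in\C$ at distinct nodes $x_1,\ldots,x_n\in\C$ and an integer $0\le k<n$, the \emph{rational approximation problem} asks for a function $r=p/q$, with polynomials $p,q$ of degree at most $k$, such that $r(x_i)\approx f_i$. For weights $\mu_i>0$, we measure the best possible accuracy by
\[
 \err_k:=\inf_r\ \sum_{i=1}^n \mu_i\,|f_i-r(x_i)|,
\]
where $p,q$ have complex coefficients and $q$ does not vanish at the nodes. The problem is classically linked to the \emph{Loewner matrix}
\begin{equation}\label{eq:loewner}
 L_{ij}=\sqrt{\mu_i\mu_j}\,\frac{f_i-f_j}{x_i-x_j}\quad(i\ne j),\qquad L_{ii}=\mu_i f_i'.
\end{equation}
The numbers $f_i'$ are derivative values when these are available; for our purposes they can be arbitrary. Apart from degenerate cases, the rank of a singular Loewner matrix is the degree of a rational interpolant~\cite{AA}. Data-driven model reduction~\cite{MA} relies on an approximate version of this fact: the degree is read off from the decay of the singular values $\sigma_1(L)\ge\sigma_2(L)\ge\cdots$. Justifying this practice is a question of structure preservation, because the truncated singular value decomposition (SVD) of a Loewner matrix is in general not a Loewner matrix.

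Our starting point is the work of Cortinovis and Kressner~\cite{CK} on low-rank approximations built from rows and columns. Following~\cite{DRVW,ZO}, they average over candidates weighted by squared determinants and obtain algorithms with a \emph{polynomial bound}, that is, a quasi-optimality factor that is polynomial in $k$ and independent of the matrix and its size. They also observe that their bound for cross approximation can fail once the approximation has to inherit the symmetry of the matrix. In this paper we ask what it costs to inherit Loewner or Hankel structure when the rank $k$ must not be increased.

In Section~\ref{sec:construction}, we describe how to turn any symmetric rank-$k$ approximation of $L$ into a rational function of degree $k$. The construction is a symplectic variant of the ``lurking isometry'' and Grassmannian arguments of interpolation theory~\cite{AM,BH}. It produces a family of candidates, indexed by subsets, whose determinant-weighted average error is small. These candidates are combined by Gaussian rounding, a standard tool for semidefinite relaxations~\cite{LSTZ}. A convex dual problem for discrete rational approximation has been studied in~\cite{ZYYZ}.

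In Section~\ref{sec:loewner}, we use this construction to prove
\begin{equation}\label{eq:introcircle}
 \err_k\le 200\,\sigma_{k+1}(L)
\end{equation}
for nodes on the unit circle. There is no assumption on the number or spacing of the nodes, on the weights, or on gaps between singular values. For nodes in the unit disc, we obtain the factor $8\sqrt{2k+2}$ and show that its order cannot be improved. These results concern the symmetric matrix~\eqref{eq:loewner}; we do not treat Loewner matrices with different row and column nodes.

Section~\ref{sec:hankel} is concerned with Hankel matrices $H=(h_{i+j})_{i,j=0}^{n-1}$. For a compact infinite Hankel matrix, the theorem of Adamyan, Arov, and Krein~\cite{AAK} states that there is a Hankel approximation of rank at most $k$ with spectral norm error $\sigma_{k+1}$. This does not carry over to finite matrices. The cases $k=1$ and $k=n-1$ are treated in~\cite{KPP} and~\cite{Rump}. Beylkin and Monz\'on~\cite{BM} approximate the sequence $h_t$ with error $\sigma_{k+1}$ by a sum of up to $n-1$ exponentials and observe numerically that only about $k$ terms matter. Kapralov et al.~\cite{KLMMS} consider positive semidefinite Toeplitz matrices and allow for an additive error and a rank that is larger by logarithmic factors. For positive semidefinite Hankel matrices, structured approximations of rank $O(\log n\log(1/\varepsilon))$ and error $\varepsilon\|H\|_2$ are constructed in~\cite{KMS}. None of these works bounds the error for a general matrix at a general prescribed rank. We show that there is always a complex Hankel matrix $\widetilde H$ of rank at most $k$ such that
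\begin{equation}\label{eq:introhankel}
 \|H-\widetilde H\|_{\max}\le C\sqrt{k+1}\,\sigma_{k+1}(H),\qquad
 \|H-\widetilde H\|_2\le Cn\,\sigma_{k+1}(H),
\end{equation}
where $C$ is an absolute constant and $\|\cdot\|_{\max}$ denotes the largest magnitude of an entry. The first inequality is a polynomial bound of the same type as the bound $(k+1)\sigma_{k+1}$ of Goreinov and Tyrtyshnikov~\cite{GT} for cross approximation. It shows that $k$ exponentials suffice in the setting of~\cite{BM}, at the price of a factor $C\sqrt{k+1}$. The second inequality depends on $n$ and is therefore not a polynomial bound in the sense of~\cite{CK}. As a bound in terms of $n$, however, it has the optimal order: for $k=n-2$ we give an example that requires the factor $n/4$.

\section{Rational functions from low-rank approximations}\label{sec:construction}

In the following, symmetric means $A=A^T$, the conjugate transpose is $A^*$, and $\|\cdot\|$ is the Euclidean norm of a vector. We write $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms, and $\preceq$ for the semidefinite order. Every complex symmetric matrix has an SVD of the form $V\Sigma V^T$, its Takagi factorization~\cite[Section 4.4]{HJ}.

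Let $X=\diag(x_1,\ldots,x_n)$. The \emph{displacement} $XL-LX$ has the entries $\sqrt{\mu_i\mu_j}(f_i-f_j)$ and thus rank at most two. Throughout this section, we assume that a splitting
\begin{equation}\label{eq:split}
 L=U^TU+E,\qquad U=\begin{bmatrix}u_1&\cdots&u_n\end{bmatrix}\in\C^{k\times n},
\end{equation}
is given. It turns out that the relevant measure of its quality is the size of the skew-symmetric matrix $XE-EX$.

\subsection{Factorization of the displacement}

We say that a Hermitian positive semidefinite matrix $\Xi$ \emph{dominates} a skew-symmetric matrix $D$ if
\[
 |a^TDb|^2\le (a^*\Xi a)(b^*\Xi b)\qquad\text{for all vectors }a,b.
\]
By the Cauchy--Schwarz inequality, $\Xi_1+\Xi_2$ dominates $D_1+D_2$ when $\Xi_1,\Xi_2$ dominate $D_1,D_2$. We let $\Omega$ denote a block diagonal matrix of suitable size with diagonal blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Clearly, $\Gamma^*\Gamma$ dominates $\Gamma^T\Omega\Gamma$.

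\begin{lemma}\label{lem:factor}
Every skew-symmetric $D$ is dominated by a matrix of trace $\|D\|_*$. If $\Xi$ dominates $D$, then $D=\Gamma^T\Omega\Gamma$ for a matrix $\Gamma$ with $\rank(D)$ rows and $\Gamma^*\Gamma\preceq\Xi$.
\end{lemma}
\begin{proof}
By the normal form under unitary congruence~\cite[Section 4.4]{HJ}, a skew-symmetric matrix $D_0$ can be written as $Y^T\Omega Y$, where $Y$ has $\rank(D_0)$ rows and $Y^*Y=(D_0^*D_0)^{1/2}$. Taking $D_0=D$ shows the first claim. For the second, let $T=\Xi^{1/2}$ and $D_0=(T^+)^TDT^+$, with the Moore--Penrose inverse $T^+$. Domination implies $\|D_0\|_2\le1$ and $D=T^TD_0T$. Hence $\Gamma=YT$ has the required properties.
\end{proof}

\subsection{Construction of candidates}\label{sec:candidates}

Let $\Xi$ dominate $XE-EX$ and let $M$ be any matrix with $k$ columns, which will serve as a regularization. We take $\Gamma$ from Lemma~\ref{lem:factor} and, for each row $m^T$ of $M$, append the two rows $m^TU$ and $0$. This does not change $\Gamma^T\Omega\Gamma$. The resulting matrix $\Gamma=[\gamma_1\ \cdots\ \gamma_n]\in\C^{2d\times n}$ satisfies
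\begin{equation}\label{eq:gamma}
 XE-EX=\Gamma^T\Omega\Gamma,\qquad \|\gamma_i\|^2\le\Xi_{ii}+\|Mu_i\|^2.
\end{equation}
On vectors $\zeta=(\alpha,\beta,v,\xi,\eta)\in\C\times\C\times\C^{2d}\times\C^k\times\C^k$, consider the nondegenerate skew-symmetric bilinear form
\[
 [\zeta,\tilde\zeta]:=\alpha\tilde\beta-\beta\tilde\alpha-v^T\Omega\tilde v-(\xi^T\tilde\eta-\eta^T\tilde\xi).
\]
By~\eqref{eq:split} and~\eqref{eq:gamma}, the vectors $\zeta_i:=(\sqrt{\mu_i}f_i,\sqrt{\mu_i},\gamma_i,x_iu_i,u_i)$ satisfy
\[
 [\zeta_i,\zeta_j]=\sqrt{\mu_i\mu_j}(f_i-f_j)-\gamma_i^T\Omega\gamma_j-(x_i-x_j)u_i^Tu_j=0,
\]
that is, they span an \emph{isotropic} subspace.

The $\zeta_i$ lie in the subspace $\mathcal C$ defined by requiring that the first coordinate of each appended pair in $v$ equals $m^T\eta$. Its complement $\mathcal C^\perp$ with respect to $[\cdot,\cdot]$ is supported on $\xi$ and on the second coordinates of the appended pairs, so it is isotropic. Therefore $\mathcal C^\perp+\operatorname{span}\{\zeta_i\}$ is isotropic, and we can extend it to a maximal isotropic subspace $\NN$. Then $\dim\NN=k+d+1$ and $\NN\subset\mathcal C$. In particular,
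\begin{equation}\label{eq:reg}
 \|M\eta\|\le\|v\|\qquad\text{for all }(\alpha,\beta,v,\xi,\eta)\in\NN.
\end{equation}

After fixing a basis of $\NN$, each coordinate of $\zeta$ is represented by a row vector of length $k+d+1$. For a subset $T\subset\{1,\ldots,2d\}$ of cardinality $d$, we define the polynomials
\begin{equation}\label{eq:pq}
 p_T(z):=\det\begin{bmatrix}\xi-z\eta\\ \alpha\\ v_T\end{bmatrix},\qquad
 q_T(z):=\det\begin{bmatrix}\xi-z\eta\\ \beta\\ v_T\end{bmatrix},
\end{equation}
which have degree at most $k$. The quotients $p_T/q_T$ are our candidates. We collect the polynomials in vectors $\bp(z),\bq(z)$, which we regard as elements of the exterior power $\bigwedge^d\C^{2d}$ with its standard orthonormal basis. For $g,h\in\C^{2d}$, let $\Phi(g,h)$ be the linear operator on this space given by
\[
 \Phi(g,h)\,(v^1\wedge\cdots\wedge v^d)=g\wedge\sum_{j=1}^d(-1)^{j-1}(h^T\Omega v^j)\;v^1\wedge\cdots\wedge\widehat{v^j}\wedge\cdots\wedge v^d,
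\]
where the hat marks an omitted factor. It is a contraction with a functional of norm $\|h\|$ followed by exterior multiplication with $g$, so that $\|\Phi(g,h)\|_2\le\|g\|\,\|h\|$.

For $z\in\C$ we set
\[
 \NN_z:=\{\zeta\in\NN:\ \beta=0,\ \xi=z\eta\},
\]
and we call $z$ \emph{regular} if the map $\zeta\mapsto v$ is injective on $\NN_z$. The regular points form an open set. The image $\Lambda_z$ of this map is isotropic for $\Omega$, so $\dim\Lambda_z\le d\le\dim\NN_z$. At a regular point both dimensions therefore equal $d$, and the $k+1$ equations defining $\NN_z$ are independent on $\NN$.

\begin{lemma}\label{lem:key}
Let $z$ be regular and suppose that $\zeta=(a,1,g,z\eta_0,\eta_0)\in\NN$. Then $\bq(z)\ne0$ and
\[
 \bp(z)-a\,\bq(z)=\Phi(g,g)\,\bq(z).
\]
\end{lemma}
\begin{proof}
Let $\zeta^1,\ldots,\zeta^d$ be a basis of $\NN_z$, with components $\alpha^j$ and $v^j$. Then $\zeta,\zeta^1,\ldots,\zeta^d$ is a basis of the kernel of $\xi-z\eta$ on $\NN$. We complete it to a basis of $\NN$, which only changes $\bp$ and $\bq$ by a common nonzero factor. In this basis, the matrices in~\eqref{eq:pq} are block triangular. Thus there is $c\neq0$, independent of $T$, such that
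\[
 q_T(z)=c\det\begin{bmatrix}1&0&\cdots&0\\ g_T&v^1_T&\cdots&v^d_T\end{bmatrix},\quad
 p_T(z)-aq_T(z)=c\det\begin{bmatrix}0&\alpha^1&\cdots&\alpha^d\\ g_T&v^1_T&\cdots&v^d_T\end{bmatrix}.
\]
The first identity gives $\bq(z)=c\,v^1\wedge\cdots\wedge v^d\ne0$. From $[\zeta^j,\zeta]=0$ we obtain $\alpha^j=-g^T\Omega v^j$. Expanding the second determinant along its first row completes the proof.
\end{proof}

Applied to $\zeta_i/\sqrt{\mu_i}$ at a regular node, Lemma~\ref{lem:key} yields
\begin{equation}\label{eq:average}
 \mu_i\,\|f_i\bq(x_i)-\bp(x_i)\|\le\|\gamma_i\|^2\,\|\bq(x_i)\|.
\end{equation}
This bounds the mean square error of the candidates at $x_i$ when they are weighted by the squared determinants $|q_T(x_i)|^2$. In contrast to the volume sampling used in~\cite{CK}, the weights change from node to node. We therefore form a random linear combination instead of selecting one subset.

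\subsection{Overall algorithm}

Let $\mathbf g$ be a vector of independent standard complex Gaussian variables.

\begin{lemma}\label{lem:ratio}
For vectors $\mathbf a$ and $\mathbf b\ne0$, we have $\mathbf g^T\mathbf a/\mathbf g^T\mathbf b=c+sZ$, where $c\in\C$ and $s\ge0$ are constants with $|c|^2+s^2=\|\mathbf a\|^2/\|\mathbf b\|^2$, and $\mathbb P(|Z|>t)=1/(1+t^2)$. In particular, $\mathbb E\,|\mathbf g^T\mathbf a/\mathbf g^T\mathbf b|\le2\|\mathbf a\|/\|\mathbf b\|$.
\end{lemma}
\begin{proof}
Write $\mathbf a=c\mathbf b+\mathbf a_\perp$ with $\mathbf b^*\mathbf a_\perp=0$, and set $s=\|\mathbf a_\perp\|/\|\mathbf b\|$. Then $Z$ is a quotient of independent standard complex Gaussian variables, so $|Z|^2$ is a quotient of independent exponential variables. This gives the distribution of $|Z|$ and $\mathbb E|Z|=\pi/2$. Finally, $|c|+\pi s/2\le2\sqrt{|c|^2+s^2}$.
\end{proof}

\begin{algorithm}\small
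\caption{Rational function from a low-rank approximation}\label{alg:rat}
\begin{algorithmic}[1]
\REQUIRE Data $x_i,f_i,\mu_i$, splitting~\eqref{eq:split}, matrix $\Xi$ dominating $XE-EX$, matrix $M$
\ENSURE Polynomials $p,q$ of degree at most $k$
\STATE Compute $\Gamma$ satisfying~\eqref{eq:gamma}
\STATE Compute a basis of $\NN$ as described in Section~\ref{sec:candidates}
\STATE Sample $(p,q)$ from the distribution of $(\mathbf g^T\bp,\mathbf g^T\bq)$
\end{algorithmic}
\end{algorithm}

The long vectors $\bp,\bq$ are never formed in Algorithm~\ref{alg:rat}. It suffices to know the covariances of the values of $p$ and $q$ at $k+1$ points. For matrices $A,B$ with $k+1$ rows, the Cauchy--Binet formula gives
\[
 \sum_T\det\begin{bmatrix}A\\ v_T\end{bmatrix}\overline{\det\begin{bmatrix}B\\ v_T\end{bmatrix}}=(-1)^{k+1}\det\begin{bmatrix}v^*v&B^*\\ A&0\end{bmatrix},
\]
since both sides equal the coefficient of $t^{k+1}$ in $\det(v^*v+tB^*A)$. Each covariance is thus a single determinant. Our matrices $M$ have at most $k$ rows, so that $d\le n/2+k$ and the cost is polynomial in $n$. Here and below, we assume exact arithmetic, including exact unitary matrix factorizations and sampling.

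\begin{corollary}\label{cor:trace}
If $E$ is symmetric, $\rank(L-E)\le k$, and $\Xi$ dominates $XE-EX$, then $\err_k\le2\tr\Xi$.
\end{corollary}
\begin{proof}
The Takagi factorization of $L-E$ gives a splitting~\eqref{eq:split}. Choose $M=\varepsilon I$ with $\varepsilon>0$. If $\zeta\in\NN_z$ has $v=0$, then $\eta=\xi=0$ by~\eqref{eq:reg}, and $[\zeta,\zeta_1]=0$ gives $\alpha=0$. Thus all points are regular. By~\eqref{eq:gamma},~\eqref{eq:average}, and Lemma~\ref{lem:ratio}, the output of Algorithm~\ref{alg:rat} almost surely has $q(x_i)\neq0$, and
\[
 \mathbb E\sum_i\mu_i\Big|f_i-\frac{p(x_i)}{q(x_i)}\Big|\le2\sum_i\|\gamma_i\|^2\le2\tr\Xi+2\varepsilon^2\|U\|_F^2.
\]
The claim follows for $\varepsilon\to0$.
\end{proof}

\section{Rational approximation}\label{sec:loewner}

In view of Corollary~\ref{cor:trace}, it remains to find a rank-$k$ approximation whose error has a small displacement. Truncating the SVD leads to a bound that involves all neglected singular values. To obtain $\sigma_{k+1}$ alone, we will shrink the singular values in a more gradual way.

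\subsection{Nodes on a circle}

The bound on $\Xi_{ii}$ in the following lemma will only be needed in Section~\ref{sec:hankel}.

\begin{lemma}\label{lem:circle}
Let $X\in\C^{m\times m}$ be diagonal and unitary, and let $A$ be symmetric with $\rank(XA-AX)\le2$. Suppose that $\sigma_{j+1}(A)\le t$ for some $t>0$. Then there are a symmetric matrix $E$ with $\rank(A-E)\le j$ and a matrix $\Xi$ dominating $XE-EX$ such that
\[
 \|E\|_2\le3t,\qquad \tr\Xi\le100\,t,\qquad \Xi_{ii}\le200\,t\,\big[(I+A^*A/t^2)^{-1}\big]_{ii}.
\]
\end{lemma}
\begin{proof}
Let $\tau_s=5t(2/25)^s$, so that $\sum_{s\ge0}\tau_s<5.5\,t$, and let $s_*$ be the first index with $m\tau_{s_*}\le t$. Starting from $A_0=A$, we set $Q_s=(I+A_s^*A_s/\tau_s^2)^{-1}$ and
\[
 E_s=A_sQ_s^2,\qquad A_{s+1}=A_s-E_s\qquad(s<s_*).
\]
In the Takagi factorization of $A_s$, this step replaces each singular value $y$ by $y-y(1+y^2/\tau_s^2)^{-2}\in[0,2y^3/\tau_s^2]$. By induction, all $A_s$ are symmetric and $\sigma_{j+1}(A_s)\le\tau_s/5$. Let $E_{s_*}$ be the part of the Takagi factorization of $A_{s_*}$ beyond its $j$ largest singular values, and let $E=\sum_{s\le s_*}E_s$. Then $\rank(A-E)\le j$.

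We have $y/(1+y^2/\tau^2)\le\tau/2$ for all $y\ge0$, and $y(1+y^2/\tau^2)\le\tau/2$ for $y\le\tau/5$. Therefore
\[
 |a^TE_sb|\le\frac{\tau_s}{2}\,\|Q_s^{1/2}a\|\,\|Q_s^{1/2}b\|\qquad(s\le s_*).
\]
This gives $\|E\|_2\le3t$ and $\|A-A_s\|_2\le3t$. It also shows that $XE_s-E_sX$ is dominated by $\frac{\tau_s}2(Q_s+X^*Q_sX)$. Write $\rho(B)=\rank(XB-BX)$. By Lemma~\ref{lem:factor}, there is a dominating matrix $\Xi_s\preceq\frac{\tau_s}2(Q_s+X^*Q_sX)$ of rank at most $\rho(E_s)$. It satisfies
\[
 \tr\Xi_s\le\tau_s\,\rho(E_s),\qquad (\Xi_s)_{ii}\le\tau_s(Q_s)_{ii}.
\]
We set $\Xi=\sum_s\Xi_s$.

The function $\rho$ is subadditive for sums and products, and invariant under inversion. As $X$ is unitary, $XB^*-B^*X=X(XB-BX)^*X$ and hence $\rho(B^*)=\rho(B)$. For $s<s_*$, it follows that $\rho(E_s)\le5\rho(A_s)$ and $\rho(A_s)\le2\cdot6^s$. Thus
\[
 \tr\Xi\le50\,t\sum_{s\ge0}(12/25)^s+m\tau_{s_*}\le100\,t.
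\]
Finally, $\|Aa\|\le\|A_sa\|+3t\|a\|\le t\,(5\|A_sa\|/\tau_s+3\|a\|)$ implies $I+A^*A/t^2\preceq35\,Q_s^{-1}$, that is, $Q_s\preceq35\,(I+A^*A/t^2)^{-1}$. Summing over $s$ gives the bound on $\Xi_{ii}$.
\end{proof}

\begin{theorem}\label{thm:circle}
If the nodes lie on a circle of radius $R$, then $\err_k\le200\,R\,\sigma_{k+1}(L)$.
\end{theorem}
\begin{proof}
An affine map onto the unit circle preserves $\err_k$ and multiplies $L$ by $R$, with the diagonal scaled accordingly. For $R=1$, apply Lemma~\ref{lem:circle} with $A=L$, $j=k$, and any $t>\sigma_{k+1}(L)$, followed by Corollary~\ref{cor:trace}.
\end{proof}

\begin{remark}
Frequency response data, with nodes on the imaginary axis, are covered as well. The map $x\mapsto(x-1)/(x+1)$ takes the nodes to the unit circle. With the new weights $2\mu_i/|1+x_i|^2$, it changes $L$ only by unitary diagonal factors. Hence
\[
 \inf_r\sum_i\frac{\mu_i}{1+|x_i|^2}\,|f_i-r(x_i)|\le100\,\sigma_{k+1}(L).
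\]
\end{remark}

\subsection{Nodes in a disc}

For general nodes, $L^*$ need not have a displacement of low rank. We can still exploit that $X$ is normal.

\begin{theorem}\label{thm:disc}
If the nodes lie in a disc of radius $R$, then
\[
 \err_k\le R\cdot\min\Big\{8\sqrt{2k+2}\;\sigma_{k+1}(L),\ \ 4\sum_{j>k}\sigma_j(L)\Big\}.
\]
\end{theorem}
\begin{proof}
We may assume $\|X\|_2\le R=1$. Let $L=V\Sigma V^T$ be a Takagi factorization. If $E$ is the error of its truncation to rank $k$, then $\|XE-EX\|_*\le2\sum_{j>k}\sigma_j$. Lemma~\ref{lem:factor} and Corollary~\ref{cor:trace} give the second bound, which also settles the case $\sigma_{k+1}=0$.

For the first bound, we scale the data such that $\sigma_{k+1}=1$. Let $E=V\varphi(\Sigma)V^T$ with $\varphi(y)=\min\{y,1/y\}$. Then $\rank(L-E)\le k$, and hence $\rank(XE-EX)\le2k+2$. It therefore suffices to prove $\|XE-EX\|_F\le4$.

Set $A=V^*XV$, $B=V^TX\overline V$, and $W=(I+\Sigma^2)^{-1/2}=\diag(w_i)$. The matrix
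\[
 \begin{bmatrix}W&-\Sigma W\\ \Sigma W&W\end{bmatrix}\begin{bmatrix}A&0\\0&B\end{bmatrix}\begin{bmatrix}W&\Sigma W\\ -\Sigma W&W\end{bmatrix}
\]
is normal and has norm at most $1$. Its off-diagonal blocks are $P=W(A\Sigma-\Sigma B)W$ and $\widetilde P=W(\Sigma A-B\Sigma)W$. By normality they have the same Frobenius norm. Since $A\Sigma-\Sigma B=V^*(XL-LX)\overline V$ has rank at most two, $\|P\|_F^2=\|\widetilde P\|_F^2\le2$.

For either choice of sign and $y,z\ge0$, we have
\[
 |\varphi(y)\pm\varphi(z)|\le\frac{|y\pm z|}{\max\{1,y\}\max\{1,z\}}\le\frac{2\,|y\pm z|}{\sqrt{1+y^2}\sqrt{1+z^2}}.
\]
The first inequality is an equality if $y,z\le1$ or $y,z\ge1$. Otherwise it follows from $(yz\pm1)^2-(y\pm z)^2=(1-y^2)(1-z^2)\le0$. The $(i,j)$ entry of $V^*(XE-EX)\overline V$ equals
\[
 \tfrac12(A_{ij}+B_{ij})\big(\varphi(\sigma_j)-\varphi(\sigma_i)\big)+\tfrac12(A_{ij}-B_{ij})\big(\varphi(\sigma_j)+\varphi(\sigma_i)\big).
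\]
Because $w_iw_j(A_{ij}\pm B_{ij})(\sigma_j\mp\sigma_i)=P_{ij}\mp\widetilde P_{ij}$, its magnitude is at most $|P_{ij}-\widetilde P_{ij}|+|P_{ij}+\widetilde P_{ij}|$. Consequently, $\|XE-EX\|_F^2\le4(\|P\|_F^2+\|\widetilde P\|_F^2)\le16$.
\end{proof}

The second bound resembles the error bound for balanced truncation~\cite{Glover}. The following example shows that the factor of order $\sqrt k$ in the first bound is necessary.

\begin{example}
Consider the $n=N^2$ nodes $(a+\mathrm ib)/(2N)$, $1\le a,b\le N$, with $\mu_i=1$, $f_i'=0$, and $f_i\in\{-1,1\}$. Let $N$ be a multiple of a large fixed integer $N_0$, and let $k=3n/N_0^2$.

The numbers $\operatorname{Re}\big(p(x_i)\overline{q(x_i)}\big)$ are $n$ quadratic polynomials in $l=4k+4\le16n/N_0^2$ real variables. By a version of Warren's theorem~\cite[Section 5]{Alon}, $n\ge l$ real polynomials of degree at most $\delta$ in $l$ variables attain at most $(8e\delta n/l)^l$ sign vectors in $\{-1,0,1\}^n$. For $N_0$ large, this number is smaller than $e^{n/8}$. By Hoeffding's inequality, a uniformly random $f$ differs from a fixed sign vector in fewer than $n/4$ places with probability at most $e^{-n/8}$. Hence there is a choice of $f$ with $\err_k\ge n/4$.

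On the other hand, $L=\diag(f)\,G-G\diag(f)$ with $G_{ij}=1/(x_i-x_j)$ and $G_{ii}=0$. Partition the grid into $N_0\times N_0$ squares and replace each row of $G$ by the row of a fixed node in the same square. An entry whose two nodes are $\nu$ grid steps apart changes by $O(N/(1+\nu^2))$, with a constant depending on $N_0$. Thus $L$ is within $O(n)$, in the Frobenius norm, of a matrix of rank at most $2n/N_0^2=2k/3$. It follows that $\sigma_{k+1}(L)=O(\sqrt n)$, and so $\err_k\ge c\sqrt k\,\sigma_{k+1}(L)$ with $c>0$ independent of $N$.
\end{example}

\section{Hankel matrix approximation}\label{sec:hankel}

We now consider a Hankel matrix $H=(h_{i+j})_{i,j=0}^{n-1}\in\C^{n\times n}$ and $0\le k<n$. As we will recall, $H$ is unitarily equivalent to a Loewner matrix. However, Theorem~\ref{thm:circle} only controls the values $f_i$, and half of the information in $H$ sits in the diagonal entries $f_i'$. The main task of this section is to control those as well.

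\subsection{Transformation to a Loewner matrix}

The connection between the two classes is due to Fiedler~\cite{Fiedler}. We identify polynomials with their coefficient vectors and define a linear functional by $\ell(z^t)=h_t$ for $t\le2n-2$ and $\ell(z^{2n-1})=0$. Then $a^THb=\ell(ab)$ for polynomials $a,b$ of degree less than $n$. Let $x_1,\ldots,x_n$ be the roots of $\omega(z)=z^n-1$. The polynomials $b_i=\omega/(\sqrt n\,(z-x_i))$ are orthonormal, so the matrix with entries $L_{ij}=\ell(b_ib_j)$ has the same singular values as $H$. It has the form~\eqref{eq:loewner} with
\[
 \mu_i=1,\qquad f_i=\ell\big((z-x_i)b_i^2\big),\qquad f_i'=\ell(b_i^2).
\]

Let $\hat f_i(z)=f_i+f_i'(z-x_i)$ and $\DD F(z)=zF'(z)-(n-1)F(z)$. A short calculation gives $(F/b_i^2)'(x_i)=x_i\,\DD F(x_i)/n$. If $\deg F\le2n-2$, the partial fraction expansion of $nF/\omega^2$ and the fact that its residues sum to zero yield
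\[
 \ell(F)=\frac1n\sum_ix_i\,\DD(\hat f_iF)(x_i),\qquad \sum_ix_i\,\DD F(x_i)=0.
\]
For polynomials $p,q$ of degree at most $k$, it follows that
\begin{equation}\label{eq:residue}
 \ell(sq)=\frac1n\sum_ix_i\,\DD\big((\hat f_iq-p)s\big)(x_i)\qquad\text{whenever }\deg s\le2n-2-k.
\end{equation}
Let $\mathcal H_q$ be the linear space of Hankel matrices whose functional vanishes on all these products $sq$. If $q\ne0$, each matrix in $\mathcal H_q$ annihilates $q,zq,\ldots,z^{n-1-k}q$ and thus has rank at most $k$.

There is nothing to approximate if $\sigma_{k+1}(H)=0$. Otherwise, we add to $\ell$ the functional $F\mapsto\frac\varepsilon n\sum_ix_i^2F(x_i)$, which adds $\varepsilon I$ to $L$. For all but finitely many $\varepsilon\in(0,\sigma_{k+1})$, this makes all principal submatrices of $L$ invertible. It at most doubles $\sigma_{k+1}$ and changes $H$ by $\varepsilon$ in the spectral norm, so it only affects the constant in Theorem~\ref{thm:hankel} below. After scaling, we may therefore assume that
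\begin{equation}\label{eq:wlog}
 \sigma_{k+1}(L)=1\quad\text{and all principal submatrices of $L$ are invertible.}
\end{equation}

\subsection{Elimination of nodes by cross approximation}\label{sec:elim}

A diagonal entry of a low-rank matrix can be recovered from the rest of its column if some null vector is not too small at that position. We first remove the nodes at which this fails.

For a partition $\{1,\ldots,n\}=J\cup K$, let
\[
 S=L(K,K)-L(K,J)L(J,J)^{-1}L(J,K)=\big(L^{-1}(K,K)\big)^{-1}
\]
be the remainder of the symmetric cross approximation with index set $J$. For $i\in K$, we define
\[
 \kappa_i:=\big[(I+S^*S)^{-1}\big]_{ii}=\max\big\{|a_i|^2:\ \|a\|^2+\|Sa\|^2\le1\big\}.
\]
Let $\theta=1/(8k+8)$. Starting from $J=\emptyset$, we move an index with $\kappa_i\le\theta$ from $K$ to $J$, update $S$, and repeat until $\kappa_i>\theta$ for all $i\in K$.

\begin{lemma}\label{lem:elim}
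At termination, $|J|\le k$ and $\sigma_{k-|J|+1}(S)\le\sqrt2$. For each $i\in K$ there is $w\in\C^n$ such that
\[
 |w_i|=\sqrt{\kappa_i},\qquad (Lw)_J=0,\qquad \|w_K\|^2+\|Lw\|^2\le1,\qquad \|w\|\le2.
\]
\end{lemma}
\begin{proof}
Each step deletes a row and the corresponding column of the symmetric matrix $Y=S^{-1}$. Deleting row $i$ multiplies $\det(I+YY^*)$ by $[(I+YY^*)^{-1}]_{ii}=1-\kappa_i$. If $Y_1$ denotes the resulting matrix, then deleting its column $i$ multiplies the determinant by
\[
 \big[(I+Y_1^*Y_1)^{-1}\big]_{ii}\ge\big[(I+Y^*Y)^{-1}\big]_{ii}=1-\kappa_i.
\]
As long as $|J|\le k+1$, we therefore have
\[
 \prod_{j=1}^n\frac{1+\sigma_j(Y)^2}{1+\sigma_j(L^{-1})^2}\ge(1-\theta)^{2k+2}\ge\frac34,
\]
where $\sigma_j(Y)=0$ for $j>|K|$. Each factor is at most $1$ because $Y$ is a submatrix of $L^{-1}$, so each factor is at least $3/4$. From $\sigma_{n-k}(L^{-1})=1$ we obtain $\sigma_{n-k}(Y)^2\ge1/2$. In particular, $|K|\ge n-k$, so that $|J|=k+1$ is never reached. Moreover, $S$ has at least $n-k$ singular values bounded by $\sqrt2$.

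For the last claim, let $w_K$ attain the maximum in the definition of $\kappa_i$ and determine $w_J$ from $(Lw)_J=0$. Then $(Lw)_K=Sw_K$. The same relation holds for $w$ and each earlier partition. Using the partition at which $j\in J$ was removed gives $|w_j|^2\le\theta(\|w\|^2+\|Lw\|^2)$. Hence $\|w_J\|^2\le\frac18(\|w_J\|^2+1)$, which implies $\|w\|\le2$.
\end{proof}

The displacement rank does not increase under inversion or when passing to a principal submatrix. We can thus apply Lemma~\ref{lem:circle} to $S$, with $j=k-|J|$ and $t=\sqrt2$. We pad the resulting matrices $E$ and $\Xi$ with zero rows and columns in $J$. Then $\rank(L-E)\le k$, and we write $L-E=U^TU$ with $U$ of full row rank. If $U$ has fewer than $k$ rows, Section~\ref{sec:construction} is applied with this smaller number, which only lowers the degrees of $\bp$ and $\bq$.

It remains to choose $M$. Let the columns of $B$ form an orthonormal basis of $\{b\in\operatorname{range}(U^T):b_J=0\}$, and define $M$ by
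\begin{equation}\label{eq:M}
 MU=B^T/\sqrt n.
\end{equation}
Then $Mu_i=0$ for $i\in J$, and $\|Mu_i\|^2\le1/n\le8\kappa_i$ for $i\in K$. Together with~\eqref{eq:gamma} and Lemma~\ref{lem:circle}, this gives $\|E\|_2\le5$ and
\begin{equation}\label{eq:profile}
 \gamma_i=0\ \ (i\in J),\qquad \|\gamma_i\|\le24\sqrt{\kappa_i}\ \ (i\in K),\qquad \sum_i\|\gamma_i\|^2\le143.
\end{equation}

\subsection{Control of the derivatives}

We define
\[
 \Delta_i:=\Big(\sum_{j\ne i}\frac{\|\gamma_i-\gamma_j\|^2}{|x_i-x_j|^2}\Big)^{1/2},\qquad \rho_i:=6\sqrt n+2\Delta_i.
\]
Because $\sum_{j\ne i}|x_i-x_j|^{-2}=(n^2-1)/12$, it follows from~\eqref{eq:profile} that
\begin{equation}\label{eq:rho}
 \sum_i\rho_i^2=O(n^2).
\end{equation}
Here and in the proof of Theorem~\ref{thm:hankel}, the implied constants are absolute.

\begin{lemma}\label{lem:sens}
For $i\in K$, the node $x_i$ is regular, and every $\zeta=(\alpha,0,v,x_i\eta,\eta)\in\NN_{x_i}$ satisfies $|u_i^T\eta|\le\rho_i\|v\|/\sqrt{\kappa_i}$.
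\end{lemma}
\begin{proof}
The relations $[\zeta,\zeta_j]=0$ read $\alpha=v^T\Omega\gamma_j+(x_i-x_j)u_j^T\eta$. Hence
\begin{equation}\label{eq:offdiag}
 \alpha=v^T\Omega\gamma_i,\qquad u_j^T\eta=\frac{v^T\Omega(\gamma_i-\gamma_j)}{x_i-x_j}\quad(j\ne i).
\end{equation}
Take $w$ from Lemma~\ref{lem:elim}. The vector $U^TUw=Lw-Ew$ vanishes on $J$ and has norm at most $6$. It therefore equals $Bc$ with $\|c\|\le6$. As $U^T$ is injective,~\eqref{eq:M} gives $Uw=\sqrt n\,M^Tc$. Using~\eqref{eq:reg} and~\eqref{eq:offdiag}, we obtain
\[
 \sqrt{\kappa_i}\,|u_i^T\eta|=\Big|(Uw)^T\eta-\sum_{j\ne i}w_ju_j^T\eta\Big|\le6\sqrt n\,\|v\|+2\Delta_i\|v\|.
\]
If $v=0$, this inequality and~\eqref{eq:offdiag} give $U^T\eta=0$ and $\alpha=0$, so that $\zeta=0$.
\end{proof}

\begin{lemma}\label{lem:deriv}
For $i\in J$, the polynomial $\hat f_i\bq-\bp$ vanishes to second order at $x_i$. For $i\in K$, there is an operator-valued function $\Theta_i$, analytic near $x_i$, such that $\hat f_i\bq-\bp=\Theta_i\bq$ and
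\[
 \|\Theta_i(x_i)\|_2\le\|\gamma_i\|^2,\qquad \|\Theta_i'(x_i)\|_2\le5+3\rho_i\|\gamma_i\|/\sqrt{\kappa_i}.
\]
\end{lemma}
\begin{proof}
Let $i\in J$, so that $\gamma_i=0$ and $f_i'=u_i^Tu_i$. The relation $[\zeta,\zeta_i]=0$ shows that
\[
 \alpha-\hat f_i(z)\beta=u_i^T(\xi-z\eta)+(z-x_i)(u_i^T\eta-f_i'\beta)\qquad\text{on }\NN.
\]
Inserting this into~\eqref{eq:pq} gives
\[
 p_T(z)-\hat f_i(z)q_T(z)=(z-x_i)\det\begin{bmatrix}\xi-z\eta\\ u_i^T\eta-f_i'\beta\\ v_T\end{bmatrix}.
\]
For $z=x_i$, all rows of this matrix annihilate $\zeta_i\ne0$. This proves the first claim.

Now let $i\in K$, and let $\Pi$ be the orthogonal projector onto $\Lambda_{x_i}$. Since $x_i$ is regular, the square linear system
\[
 \xi=z\eta,\qquad\beta=1,\qquad\Pi v=\Pi\gamma_i
\]
on $\NN$ is invertible for $z$ near $x_i$. Its solution $\zeta(z)=(a(z),1,g(z),z\eta(z),\eta(z))$ is analytic, $\zeta(x_i)=\zeta_i$, and $h:=g'(x_i)$ is orthogonal to $\Lambda_{x_i}$. By Lemma~\ref{lem:key}, the required identity holds with
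\[
 \Theta_i(z)=\big(\hat f_i(z)-a(z)\big)I-\Phi\big(g(z),g(z)\big).
\]
In particular, $\Theta_i(x_i)=-\Phi(\gamma_i,\gamma_i)$. Differentiating $[\zeta(z),\zeta_i]=0$ at $x_i$ gives $a'(x_i)=h^T\Omega\gamma_i+u_i^Tu_i$. Thus
\[
 \Theta_i'(x_i)=(E_{ii}-h^T\Omega\gamma_i)I-\Phi(h,\gamma_i)-\Phi(\gamma_i,h),
\]
and it remains to show $\|h\|\le\rho_i/\sqrt{\kappa_i}$.

The vector $v=\Omega^T\overline h$ satisfies $v^T\Omega\tilde v=-h^*\tilde v=0$ for all $\tilde v\in\Lambda_{x_i}$. As $\Lambda_{x_i}$ is maximal isotropic, $v\in\Lambda_{x_i}$. Let $\tilde\zeta=(\alpha,0,v,x_i\eta,\eta)\in\NN_{x_i}$ be its preimage. Differentiating $[\zeta(z),\tilde\zeta]=0$ at $x_i$ yields $\|h\|^2=h^T\Omega v=-u_i^T\eta$. Since $\|v\|=\|h\|$, Lemma~\ref{lem:sens} completes the proof.
\end{proof}

\subsection{Overall algorithm}

Algorithm~\ref{alg:hankel} summarizes the construction. The iteration in Lemma~\ref{lem:circle} takes $O(\log(2n))$ steps, so the cost is again polynomial in $n$. Once $q$ is known, a best approximation of $H$ from the linear space $\mathcal H_q$ is obtained from a linear least squares problem for the Frobenius norm, and from a convex problem for the other norms.

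\begin{algorithm}\small
\caption{Hankel low-rank approximation}\label{alg:hankel}
\begin{algorithmic}[1]
\REQUIRE Hankel matrix $H\in\C^{n\times n}$, integer $0\le k<\rank(H)$
\ENSURE Polynomial $q$ of degree at most $k$ defining the space $\mathcal H_q$
\STATE Form the Loewner matrix $L$ and enforce~\eqref{eq:wlog}
\STATE Determine $J$, $K$, $S$ as in Section~\ref{sec:elim}
\STATE Compute $E$ and $\Xi$ by applying Lemma~\ref{lem:circle} to $S$
\STATE Factorize $L-E=U^TU$ and compute $M$ from~\eqref{eq:M}
\STATE Compute $q$ by Algorithm~\ref{alg:rat}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:hankel}
There is an absolute constant $C$ with the following property. For every Hankel matrix $H\in\C^{n\times n}$ and $0\le k<n$, there is a Hankel matrix $\widetilde H\in\C^{n\times n}$ of rank at most $k$ such that
\begin{align*}
 \|H-\widetilde H\|_{\max}&\le C\sqrt{k+1}\;\sigma_{k+1}(H),\\
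 \|H-\widetilde H\|_2&\le C\,n\;\sigma_{k+1}(H),\\
 \|H-\widetilde H\|_F&\le C\,n\sqrt{\log(2n)}\;\sigma_{k+1}(H).
\end{align*}
If $k<\rank(H)$, the space $\mathcal H_q$ returned by Algorithm~\ref{alg:hankel} contains such a matrix with probability at least $1/4$.
\end{theorem}
\begin{proof}
We assume~\eqref{eq:wlog}. Let $\deg s\le2n-2-k$ and $\bF=s\bq$. Applying~\eqref{eq:residue} to each component and using Lemma~\ref{lem:deriv} gives
\begin{equation}\label{eq:ellF}
 \ell(\bF)=\frac1n\sum_{i\in K}\Big(x_i\,\Theta_i(x_i)\,\DD\bF(x_i)+x_i^2\,\Theta_i'(x_i)\,\bF(x_i)\Big).
\end{equation}
We eliminate the derivatives of $\bF$ by the interpolation formula of M.~Riesz~\cite{Riesz}. It states that there are numbers $c_1,\ldots,c_{2n}$ with $\sum_j|c_j|=n$ such that $P'(\vartheta)=\sum_jc_jP\big(\vartheta+\frac{(2j-1)\pi}{2n}\big)$ for every trigonometric polynomial $P$ of degree at most $n$. For $P(\vartheta)=e^{-\mathrm i(n-1)\vartheta}\bF(e^{\mathrm i\vartheta})$, it yields
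\[
 \DD\bF(x_i)=\sum_{y^{2n}=-1}c_{iy}\,\bF(y),\qquad \sum_y|c_{iy}|=n.
\]
Let $\mathcal Y$ be the set of the $3n$ points with $y^n=1$ or $y^{2n}=-1$. Then~\eqref{eq:ellF} takes the form
\begin{equation}\label{eq:symbol}
 \ell(s\bq)=\frac1n\sum_{y\in\mathcal Y}s(y)\,\Psi_y\bq(y),
\end{equation}
with operators $\Psi_y$ that do not depend on $s$. They satisfy $\Psi_{x_i}=0$ for $i\in J$ and
\[
 \sum_{y^{2n}=-1}\|\Psi_y\|_2\le143\,n,\qquad \|\Psi_{x_i}\|_2\le5+3\rho_i\|\gamma_i\|/\sqrt{\kappa_i}\quad(i\in K).
\]
We estimate the last term in two ways. Using $\|\gamma_i\|\le24\sqrt{\kappa_i}$ and~\eqref{eq:rho}, we get
\[
 \tau:=\Big(\sum_{y\in\mathcal Y}\|\Psi_y\|_2^2\Big)^{1/2}=O(n).
\]
Using $\kappa_i>1/(8k+8)$, the Cauchy--Schwarz inequality,~\eqref{eq:profile}, and~\eqref{eq:rho}, we get
\[
 \tau_1:=\sum_{y\in\mathcal Y}\|\Psi_y\|_2=O\big(n\sqrt{k+1}\big).
\]

Now let $q=\mathbf g^T\bq$. As $K\ne\emptyset$, there is a regular node, and hence $q\ne0$ almost surely. Set $\phi_y=\mathbf g^T\Psi_y\bq(y)/q(y)$ if $\bq(y)\ne0$, and $\phi_y=0$ otherwise. By~\eqref{eq:symbol},
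\[
 \ell(sq)=\frac1n\sum_{y\in\mathcal Y}\phi_y\,s(y)q(y).
\]
Thus $\widetilde H:=H-G$ belongs to $\mathcal H_q$, where $G$ is the Hankel matrix with entries $G_{ij}=\frac1n\sum_y\phi_yy^{i+j}$. We have $G=V\diag(\phi)V^T$ with $V_{jy}=y^j/\sqrt n$ and $VV^*=3I$. Therefore
\begin{equation}\label{eq:Gnorms}
 \|G\|_{\max}\le\frac1n\sum_y|\phi_y|,\qquad\|G\|_2\le3\max_y|\phi_y|,\qquad\|G\|_F\le3\|\phi\|.
\end{equation}

By Lemma~\ref{lem:ratio}, $\phi_y=c_y+s_yZ_y$ with $|c_y|^2+s_y^2\le\|\Psi_y\|_2^2$. Each of the following three inequalities fails with probability at most $1/4$:
\begin{gather*}
 \sum_y|\phi_y|\le8\tau_1,\qquad \max_y s_y|Z_y|\le2\tau,\\
 \sum_y\min\{s_y^2|Z_y|^2,4\tau^2\}\le4\tau^2\log(1+12n).
\end{gather*}
For the first one, this is Markov's inequality. For the second one, it is the union bound. For the third one, we apply Markov's inequality after noting that the left-hand side has expectation $\sum_ys_y^2\log(1+4\tau^2/s_y^2)\le\tau^2\log(1+12n)$, by concavity. When all three hold, $\max_y|\phi_y|\le3\tau$ and $\|\phi\|\le\tau+2\tau\sqrt{\log(1+12n)}$. Inserting these bounds into~\eqref{eq:Gnorms} completes the proof.
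\end{proof}

By reversing the order of the columns, Theorem~\ref{thm:hankel} also holds for square Toeplitz matrices. It has the following consequence for exponential fitting.

\begin{corollary}
For $h_0,\ldots,h_{2n-2}\in\C$ and $k<\rank(H)$, we have
\[
 \inf_{a_j,\lambda_j\in\C}\ \max_{0\le t\le2n-2}\Big|h_t-\sum_{j=1}^ka_j\lambda_j^t\Big|\le C\sqrt{k+1}\;\sigma_{k+1}(H).
\]
\end{corollary}
\begin{proof}
For $q\ne0$, the space $\mathcal H_q$ is defined by $2n-1-k$ independent linear equations, so it depends continuously on $q$. An arbitrarily small perturbation of $q$ has $k$ distinct roots $\lambda_j$. The corresponding space is spanned by the Hankel matrices of the sequences $\lambda_j^t$.
\end{proof}

\subsection{Lower bound}

We finally show that the spectral norm bound of Theorem~\ref{thm:hankel} has the optimal order in $n$, and that the Frobenius norm bound is optimal up to the logarithmic factor.

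\begin{theorem}\label{thm:lower}
For $n\ge3$ and $k=n-2$, there is a real $n\times n$ Hankel matrix $H$ with $\sigma_{k+1}>0$ such that every complex Hankel matrix $\widetilde H$ of rank at most $k$ satisfies
\[
 \|H-\widetilde H\|_2\ge\frac n4\,\sigma_{k+1},\qquad \|H-\widetilde H\|_F\ge\frac n5\sqrt{\sigma_{k+1}^2+\sigma_{k+2}^2}.
\]
\end{theorem}
\begin{proof}
Let $N=\lceil k/2\rceil$ and
\[
 q(z)=c\sum_{j=1}^N\sin\Big(\frac{\pi j}{N+1}\Big)z^{k+2-2j},
\]
with $c>0$ such that $\|q\|=1$. Then $\deg q=k$, $q(0)=0$, and $q,zq$ are orthonormal. The polynomial $a=(1-z^2)q/z$ has degree $n-1$ and
\[
 \|a\|=2\sin\frac{\pi}{2N+2}\le\frac{2\pi}{n}.
\]
Let $H_0$ be the Hankel matrix of the functional that returns the coefficient of $z^{k-1}$ in the remainder modulo $q$. Its leading $k\times k$ block is anti-triangular and invertible, and its kernel is spanned by $q$ and $zq$. Let $H_1$ be a real Hankel matrix whose functional takes the values $1,0,-1$ at $q^2,zq^2,z^2q^2$. We set $H=H_0+\varepsilon H_1$ and let $\varepsilon\to0$ from above, with $n$ fixed.

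In a real orthonormal basis ending with $q,zq$, the leading $k\times k$ block of $H_0$ is invertible and its other blocks vanish. In this basis, the Schur complement of the leading block of $H$ is $\varepsilon\diag(1,-1)+O(\varepsilon^2)$. Hence $H$ is invertible for small $\varepsilon$, and $\sigma_{k+2}\le\sigma_{k+1}\le\varepsilon+O(\varepsilon^2)$.

Suppose that $\widetilde H$ is a Hankel matrix of rank at most $k$ with $\|H-\widetilde H\|_2\le n\varepsilon$; otherwise there is nothing to prove. Its Schur complement vanishes, so its trailing $2\times2$ block is $O(\varepsilon^2)$. The functional of $H-\widetilde H$ therefore takes the value $2\varepsilon+O(\varepsilon^2)$ at $q^2-(zq)^2$. This polynomial also equals $a\cdot zq$, and so
\[
 2\varepsilon+O(\varepsilon^2)\le\|H-\widetilde H\|_2\,\|a\|\le\frac{2\pi}n\,\|H-\widetilde H\|_2.
\]
Since $\pi<4$ and $\sqrt2\,\pi<5$, both claims hold for sufficiently small $\varepsilon$.
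\end{proof}

\section{Conclusions}

We have shown that a small singular value $\sigma_{k+1}$ of a symmetric Loewner matrix or a square Hankel matrix guarantees an accurate structured model of degree $k$. For rational approximation in the weighted $\ell^1$ norm, the loss is an absolute constant on the unit circle and of exact order $\sqrt k$ in the unit disc. For Hankel matrices, it is $O(\sqrt{k+1})$ entrywise, and of exact order $n$ in the spectral norm when the worst case over $k$ is taken.

Several questions are not settled by our analysis. Theorem~\ref{thm:lower} concerns $k=n-2$, and we do not know whether $n$ can be replaced by $k+1$ in the spectral norm bound, or whether the entrywise bound holds with an absolute constant. Our approximations are complex even for real data; taking the real part of $\widetilde H$ preserves the error bounds but may double the rank. Finally, the algorithms have been analyzed in exact arithmetic only, and we have neither optimized the constants nor studied their behavior in floating point arithmetic.

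\end{document}
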